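# On the spiked eigenvalues of the pre-averaging realized covariance matrix: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Yao and Li (2017) identify the almost sure limits of the spiked eigenvalues of a pre-averaging realized covariance matrix (PA-RCov) in terms of the spikes of the integrated covariance matrix (ICV). We give a short proof of their theorem that quotes no result from random matrix theory. The distance from the predicted limit to the spectrum is at most the reciprocal of one resolvent entry, and the inequality $2|uv|\le |u|^2+|v|^2$ shows that this entry is large. The original proof uses, without stating it, an independence condition on the drift. We state this condition and show by an example that the theorem is false if it is dropped.

## 1 Introduction

The risk of a large portfolio is often concentrated in a few eigenvalues of the covariance matrix of returns, and intraday prices allow these to be estimated daily. Let the log-prices of $p$ stocks satisfy
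$$dX_t=\mu_t\,dt+\gamma_t\Lambda\,dW_t,\qquad t\in[0,1],$$
where $W$ is a standard Brownian motion in $\mathbb R^p$, $\gamma$ is a scalar process and $\Lambda$ is a constant matrix. This is the Class $\mathcal C$ of Zheng and Li (2011), for which
$$\mathrm{ICV}=\int_0^1\gamma_t^2\,dt\cdot\breve\Sigma,\qquad \breve\Sigma=\Lambda\Lambda^T.$$
The data are the noisy prices $Y_{r/n}=X_{r/n}+\varepsilon_r$. For a window length $k$ and $m=\lfloor n/(2k)\rfloor$, Xia and Zheng (2018) form the pre-averaged returns
$$\Delta\bar Y_{2i}=\frac1k\sum_{r=0}^{k-1}\big(Y_{((2i-1)k+r)/n}-Y_{((2i-2)k+r)/n}\big),\qquad i=1,\dots,m,$$
and the PA-RCov
$$\mathcal B_m=\frac{3\sum_{i=1}^m|\Delta\bar Y_{2i}|^2}{m}\sum_{i=1}^m\frac{\Delta\bar Y_{2i}(\Delta\bar Y_{2i})^T}{|\Delta\bar Y_{2i}|^2}.\tag{1}$$
They find its limiting spectral distribution (LSD) when $p/m\to y>0$. Shen, Yao and Li (2017, Theorem 1) locate the individual eigenvalues of $\mathcal B_m$ generated by the spikes of the ICV.

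Spiked models go back to Johnstone (2001). For independent observations, Baik and Silverstein (2006) and Bai and Yao (2012) derive the limits of the sample spikes from the exact separation theorem of Bai and Silverstein (1999). Shen, Yao and Li (2017) solve a determinant equation on the real axis, using the LSD of Xia and Zheng (2018) and the analysis of its support by Silverstein and Choi (1995). That route also requires a resolvent bound at real points outside the support, which is delicate because the drift can itself create eigenvalues there (Appendix B).

The closest approach to ours is that of Noiry (2021), to whom we owe the idea of detecting an outlier through the resolvent entry in the direction of the spike. For independent observations, he identifies the limit in probability of the corresponding spectral measure and finds an atom outside the support of the LSD by computing a residue. Our leave-one-out calculation is the standard one of Silverstein and Bai (1995), and our key inequality adapts their uniqueness argument for the Marčenko–Pastur equation. The reduction of pre-averaged returns to nearly Gaussian vectors follows Xia and Zheng (2018), and the moment bound for the noise uses the largest-gap method of Doukhan and Louhichi (1999). Everything we need from these works is proved below.

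In summary, our simplification is to apply the uniqueness argument to a solution of the equation and *the spike itself*, instead of to two solutions. This converts the hypothesis on the spike directly into a bound on the distance to the spectrum. The LSD and its support, eigenvalue separation, determinants and residues are then all unnecessary.

Section 2 states the theorem and explains the argument, and Section 3 concludes. The complete proof is in Appendix A. Appendix B, which the proof does not use, contains two examples on the role of the drift.

## 2 The spiked model and the main theorem

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $x^h$ for the $h$th coordinate of a vector $x$. Limits are taken as $p\to\infty$.

Shen, Yao and Li (2017) impose two groups of assumptions. Assumptions A1–A8 concern the prices, the noise and the window, and are listed in Appendix A. The other two describe the spikes.

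- **B1.** $\breve\Sigma=\mathrm{diag}(V_s,V_p)$, where (i) $V_s$ has fixed size $K$ and eigenvalues $\breve\alpha_1>\dots>\breve\alpha_K>0$; (ii) the empirical spectral distribution of $V_p$ converges weakly to a nonrandom $\breve H$; (iii) the largest distance from an eigenvalue of $V_p$ to the support of $\breve H$ tends to zero. The spikes lie outside this support.
- **B2.** $\sup_p\|\breve\Sigma\|<\infty$.

Define the kernel
$$\phi_i=\frac1k\sum_{r=0}^{k-1}\mathbf 1_{\left(\frac{(2i-2)k+r}{n},\ \frac{(2i-1)k+r}{n}\right]},$$
which vanishes outside $I_i=((2i-2)k/n,\,2ik/n]$, and put $w_i=\int\phi_i^2\gamma_t^2\,dt$. Then
$$\xi_i:=\frac{\Delta\bar Y_{2i}}{\sqrt{w_i}}=\Lambda Z_i+v_i,\qquad Z_i=\frac{\int\phi_i\gamma_t\,dW_t}{\sqrt{w_i}},\qquad v_i=\frac{\int\phi_i\mu_t\,dt+\Delta\bar\varepsilon_{2i}}{\sqrt{w_i}}.\tag{2}$$
Since $\gamma$ is independent of $W$ and the $I_i$ are disjoint, the $Z_i$ are i.i.d. $N(0,I_p)$ and independent of $\gamma$.

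The original proof applies the law of large numbers to a quadratic form in the first $K$ coordinates, whose matrix is built from the other $p-K$. It thereby uses the following condition.

- **I.** The first $K$ rows of $(\Lambda Z_1,\dots,\Lambda Z_m)$ are independent of the last $p-K$ rows of $(\xi_1,\dots,\xi_m)$.

By B1, the two blocks of $\Lambda W$ are independent. Condition I therefore holds whenever $W$ is independent of $(\mu,\gamma,\varepsilon)$. The original model already takes $\gamma$ independent of $W$ and the noise independent of the prices, so this is in substance a convention on the drift. Appendix B shows that it cannot be omitted.

Let $\gamma^*$ be the limit of $\gamma$ in A4 and $\zeta=\int_0^1(\gamma_t^*)^2dt$. The limiting spikes of the ICV are $\alpha_j=\zeta\breve\alpha_j$, and its LSD is $H(x)=\breve H(x/\zeta)$.

**Theorem 1** (Shen, Yao and Li, 2017). *Assume A1–A8, B1–B2 and I, and let*
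$$\psi(\alpha)=\alpha+y\int\frac{t\alpha}{\alpha-t}\,dH(t).\tag{3}$$
*If $\psi'(\alpha_j)>0$, then $\mathcal B_m$ has an eigenvalue $\lambda_j$ such that $\lambda_j\to\psi(\alpha_j)$ almost surely.*

To see the idea, take $\zeta=1$, let $\breve\Sigma$ be diagonal with entries $t_h$, and let $G$ be the resolvent of the sample matrix at $z=\psi(\alpha_j)+\mathrm i\eta$. Removing one row gives
$$G_{hh}\approx\frac{\omega}{z(t_h-\omega)},$$
with the same number $\omega$ for every $h$. Summing over $h$ gives $\psi(\omega)=z$, and this forces $|\omega-\alpha_j|\le2\eta/\psi'(\alpha_j)$. Hence $|G_{jj}|$ is at least of order $1/\eta$, so there is an eigenvalue within $O(\eta)$ of $\psi(\alpha_j)$.

## 3 Conclusions

The limits of the spiked eigenvalues of the PA-RCov follow from one resolvent identity, used once on average and once at the spike. All resolvents are evaluated away from the real axis, so other outliers do not interfere. The proof does not use A5, A7, B1(iii), or the lower bound $2/3$ in A8, and Theorem 1 remains true without them.

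## Appendix A. Proof of Theorem 1

The letter $C$ denotes a constant that does not depend on $p$ and may change from line to line. We abbreviate $M-zI$ to $M-z$. The first group of assumptions is as follows, with all bounds holding almost surely and uniformly in $p$, $h$ and $t$.

- **A1.** $\gamma$ is càdlàg, and $\Lambda$ is a constant $p\times p$ matrix with $\operatorname{tr}\breve\Sigma=p$.
- **A2.** $|\mu_t^h|\le C$.
- **A3.** $\gamma$ is independent of $W$.
- **A4.** $1/C<|\gamma_t|<C$, and almost surely $\gamma$ converges uniformly to a piecewise continuous process $\gamma^*$ with finitely many jumps.
- **A5.** $1/C<\gamma_t^2\breve\Sigma_{hh}<C$.
- **A6.** For some integer $\ell\ge2$, each sequence $(\varepsilon_r^h)_r$ is centered and stationary, with bounded moments of order $4\ell$ and $\rho$-mixing coefficients $\rho^h(r)\le Cr^{-\ell}$. Here $\rho^h(r)$ is the maximal correlation between square-integrable functions of the past and of the future at distance $r$.
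- **A7.** $\|\mathrm{ICV}\|\le Cp^{\kappa}$ for some $0\le\kappa<1/2$.
- **A8.** $k=\lfloor\theta n^\beta\rfloor$ with $\theta>0$ and $\max\{\frac{3+\ell}{2\ell+2},\frac23\}\le\beta<1$, and $p/m\to y\in(0,\infty)$.

We begin with three elementary lemmas.

**Lemma 1.** *Let $N\in\{p,m\}$. For each $p$, consider at most $Cp$ pairs $(g,M)$, where $g\sim N(0,I_N)$ is independent of $M$, and $M$ is a complex matrix with $\|M\|\le C$ that is diagonalized by a real orthogonal matrix. Then almost surely $(g^TMg-\operatorname{tr}M)/N\to0$, uniformly over the pairs.*

*Proof.* Given $M$, the numerator is distributed as $\sum_{h\le N}c_h((g^h)^2-1)$ with $|c_h|\le C$. In the expansion of its sixth absolute moment, only the terms in which every index occurs at least twice survive, and there are $O(N^3)$ of them. The maximum over the pairs of the absolute ratio thus has sixth moment $O(p^{-2})$. Apply the Borel–Cantelli lemma. ∎

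**Lemma 2.** *Almost surely, $3\sum_iw_i\to\zeta$ and $\delta_p:=\max_{i,h}|v_i^h|\to0$.*

*Proof.* On the $2k$ cells of length $1/n$ in $I_i$, the kernel takes the values $\frac1k,\frac2k,\dots,1,\dots,\frac1k,0$. So $3\int\phi_i^2=(1+\frac1{2k^2})|I_i|$, and $3w_i$ is this number times a weighted average of $\gamma_t^2$ over $I_i$. By A4 and the convergence of Riemann sums, $3\sum_iw_i\to\zeta$. Also $w_i\ge1/(Cm)$, so by A2 the drift contributes $O(m^{-1/2})$ to $\delta_p$.

For the noise, fix $i$ and $h$. Then $k\Delta\bar\varepsilon_{2i}^h$ is a signed sum of $2k$ consecutive variables $\varepsilon_r^h$. With indices running over this range, let
$$M_q=\sum_{r_1\le\dots\le r_q}\big|E\,\varepsilon_{r_1}^h\cdots\varepsilon_{r_q}^h\big|,$$
so that $M_1=0$. For $2\le q\le2\ell$, cut each product at a largest gap $d=r_{b+1}-r_b$. The two factors are bounded in $L^2$ by Hölder's inequality, so by A6 their covariance is at most $C(d+1)^{-\ell}$ in absolute value. At most $Ck(d+1)^{q-2}$ tuples have largest gap $d$. Therefore
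$$M_q\le\sum_{b=1}^{q-1}M_bM_{q-b}+Ck\sum_{d=1}^{2k}d^{\,q-2-\ell}.$$
The last sum is $O(k^{q/2-1})$: for $q=2$ because $\ell\ge2$, and for $q\ge3$ because $\ell\ge q/2$. By induction $M_q\le Ck^{q/2}$, and hence $E|\Delta\bar\varepsilon_{2i}^h|^{2\ell}\le Ck^{-\ell}$.

Assumption A8 gives $k\ge m^{(\ell+3)/(\ell-1)}/C$, so $(m/k)^\ell\le Cm^{-4}$. Consequently
$$E\max_{i,h}\big|\Delta\bar\varepsilon_{2i}^h/\sqrt{w_i}\big|^{2\ell}\le Cpm\,(m/k)^\ell=O(p^{-2}),$$
and the Borel–Cantelli lemma applies. ∎

**Lemma 3.** *Fix $z$ with $\Im z=\eta>0$. For a real $p\times m$ random matrix $A$, put $G=(AA^T-z)^{-1}$, $R=(A^TA-z)^{-1}$ and $s=\frac1m\operatorname{tr}R$. Then*
$$1+zs=\frac1m\sum_{h=1}^p(1+zG_{hh}).\tag{4}$$
*Moreover, almost surely,*
$$-\frac1{zG_{hh}}=1+t_hs+o(1),\tag{5}$$
*uniformly over those $h$ for which the $h$th row is $N(0,t_hI_m/m)$, with $0\le t_h\le C$, and is independent of the other rows.*

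*Proof.* We have $I+zG=ARA^T$, and taking traces gives (4).

Let $x^T$ be the $h$th row, $R_h=(A^TA-xx^T-z)^{-1}$ and $q=x^TR_hx$. We may assume $t_h>0$, since otherwise $x=0$ and $zG_{hh}=-1$. Then $\Im q=\eta|R_hx|^2>0$ almost surely. The Sherman–Morrison formula $R=R_h-R_hxx^TR_h/(1+q)$ yields
$$1+zG_{hh}=x^TRx=\frac q{1+q},\qquad|\operatorname{tr}R-\operatorname{tr}R_h|\le\frac{|R_hx|^2}{\Im q}=\frac1\eta.$$
The first relation says that $-1/(zG_{hh})=1+q$. Since $R_h$ is independent of $x$ and $\|R_h\|\le1/\eta$, Lemma 1 and the second relation give $q=t_hs+o(1)$ uniformly. ∎

*Proof of Theorem 1.* Write $a=\breve\alpha_j$, and define $\breve\psi$ by (3) with $\breve H$ in place of $H$. Then $\psi(\alpha_j)=\zeta\breve\psi(a)$ and $\breve\psi'(a)=\psi'(\alpha_j)>0$. Put $L=2/\breve\psi'(a)$.

**Step 1: removing the normalization.** By Lemma 1, A1 and B2, almost surely $|\Lambda Z_i|^2/p\to1$ uniformly in $i$. Since $|v_i|\le\sqrt p\,\delta_p$, the same holds for $|\xi_i|^2/p$. By (1), (2) and Lemma 2,
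$$\mathcal B_m=\frac1m\sum_ic_i\,\xi_i\xi_i^T,\qquad c_i=\frac{3\sum_rw_r|\xi_r|^2}{|\xi_i|^2}\to\zeta\quad\text{uniformly in }i.$$
With $S_m=\frac1m\sum_i\xi_i\xi_i^T$, we thus have $(\min c_i)S_m\preceq\mathcal B_m\preceq(\max c_i)S_m$. The ordered eigenvalues therefore satisfy
$$\lambda_{(r)}(\mathcal B_m)=(\zeta+o(1))\,\lambda_{(r)}(S_m)\quad\text{uniformly in }r.\tag{6}$$

Let $A_0=m^{-1/2}(\Lambda Z_1,\dots,\Lambda Z_m)$. Obtain $A$ from $m^{-1/2}(\xi_1,\dots,\xi_m)$ by replacing its first $K$ rows with those of $A_0$. By Weyl's inequality, this moves each singular value by at most $\sqrt K\delta_p\to0$. It therefore suffices to prove that almost surely
$$d_p:=\operatorname{dist}\big(\breve\psi(a),\operatorname{spec}(AA^T)\big)\to0.$$

Multiply $A$ and $A_0$ on the left by a block-diagonal orthogonal matrix that diagonalizes $\breve\Sigma$, with eigenvalues $t_1,\dots,t_p$ and $t_j=a$. The rows of $A_0$ are now independent $N(0,t_hI_m/m)$ vectors. The $j$th row of $A$ is $N(0,aI_m/m)$, and by Condition I it is independent of the other rows of $A$. Furthermore,
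$$\|A_0\|_F^2=p(1+o(1)),\qquad\|A-A_0\|_F\le\sqrt p\,\delta_p.\tag{7}$$

**Step 2: summing over the rows.** Fix a rational $\eta\in(0,a/L)$ and let $z=\breve\psi(a)+\mathrm i\eta$. Let $G$ and $s$ be as in Lemma 3 for $A$, and let $s_0$ be the analogue of $s$ for $A_0$. We work on the event of probability one on which the preceding limits hold, and on which (5) holds for all rows of $A_0$ and for row $j$ of $A$. The resolvent identity and (7) give
$$|s-s_0|\le\frac{\|A-A_0\|_F\,(\|A\|_F+\|A_0\|_F)}{m\eta^2}\to0.$$
Since $|s|\le1/\eta$, we may pass to a subsequence along which $d_p$ tends to its upper limit and $s,s_0$ tend to a common limit $s_*$.

For $\lambda\ge0$, both $1/(\lambda-z)$ and $z/(\lambda-z)$ have nonnegative imaginary part. So $\Im s_*\ge0$ and $\Im(zs_*)\ge0$, and the latter gives $|1+ts_*|\ge\eta/|z|$ for all $t\ge0$. We may therefore substitute (5) into (4) for $A_0$ and take the limit using B1(ii):
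$$1+zs_*=y\int\frac{ts_*}{1+ts_*}\,d\breve H(t).$$
In particular $s_*\ne0$. The number $\omega=-1/s_*$ satisfies $\Im\omega\ge0$ and $\omega\notin[0,\infty)$, and the last equation becomes
$$z=\breve\psi(\omega)=\omega+y\int t\,d\breve H(t)+y\int\frac{t^2}{\omega-t}\,d\breve H(t).\tag{8}$$

**Step 3: comparing $\omega$ with the spike.** Let $J(x)=y\int t^2|x-t|^{-2}\,d\breve H(t)$, so that $\breve\psi'(a)=1-J(a)$. The imaginary part of (8) reads $\eta=(1-J(\omega))\Im\omega$, whence $J(\omega)<1$. Subtracting $\breve\psi(a)$ from (8) and using $2|uv|\le|u|^2+|v|^2$, we obtain
$$\eta=|\omega-a|\,\left|1-y\int\frac{t^2\,d\breve H(t)}{(\omega-t)(a-t)}\right|\ \ge\ |\omega-a|\left(1-\frac{J(\omega)+J(a)}2\right)\ \ge\ \frac{|\omega-a|}L.\tag{9}$$

**Step 4: the row of the spike.** We have
$$d_p\le\operatorname{dist}\big(z,\operatorname{spec}(AA^T)\big)=\frac1{\|G\|}\le\frac1{|G_{jj}|}.$$
Applying (5) to row $j$ of $A$, and then (9),
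$$\limsup_{p\to\infty}d_p\le|z|\,|1+as_*|=|z|\,\frac{|\omega-a|}{|\omega|}\le\big(|\breve\psi(a)|+\eta\big)\frac{L\eta}{a-L\eta}.$$
Almost surely this holds for every rational $\eta\in(0,a/L)$. Letting $\eta\downarrow0$ completes the proof. ∎

## Appendix B. The role of the drift

In both examples, $\gamma\equiv1$ and there is no noise. Thus $\zeta=1$, and all the $w_i$ equal a number $w\sim1/(3m)$.

### B.1 A constant drift

Let $\mu_t^h=c$ for $h>K$ and $\mu_t^h=0$ otherwise. All the $v_i$ equal one vector $v$, with $|v|^2\to3c^2y/4$. The Rayleigh quotient of $S_m$ in the direction $v$ is then at least $3c^2y/4+o(1)$. For large $c$, the lower $(p-K)\times(p-K)$ block of $S_m$ therefore has an eigenvalue beyond the support of its LSD, which does not depend on $c$. So a real point outside this support is not automatically at a positive distance from the spectrum. The proof above covers this case.

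### B.2 A drift that reacts to the spike

**Proposition 1.** *For every sufficiently small $y>0$, there is a model with an adapted drift that satisfies A1–A8, B1–B2 and $\psi'(\alpha_1)>0$, and in which, almost surely for all large $p$, no eigenvalue of $\mathcal B_m$ lies within $1/2$ of $\psi(\alpha_1)$.*

*Proof.* Take $K=1$ and $\Lambda=\mathrm{diag}(2,b,\dots,b)^{1/2}$ with $b=(p-2)/(p-1)$. Then $H$ is the point mass at $1$, $\alpha_1=2$, $\psi(2)=2+2y$ and $\psi'(2)=1-y>0$.

Choose $\tau_i\in I_i$ with $\int_0^{\tau_i}\phi_i^2=w/2$, and put
$$\sigma_i=\operatorname{sign}\int_0^{\tau_i}\phi_i\,dW_t^1,\qquad u=\frac{(0,1,\dots,1)^T}{\sqrt{p-1}},\qquad\nu=\frac{\sqrt w}{\int_{\tau_i}^1\phi_i\,dt}.$$
The number $\nu$ does not depend on $i$. Let $\mu_t=\nu\sigma_iu$ for $t\in I_i$ with $t>\tau_i$, and $\mu_t=0$ otherwise. This drift is adapted. Since $\phi_i\ge\phi_i^2$, we have $\nu\le2/\sqrt w=O(\sqrt p)$, so A2 holds. With $k$ and $n$ chosen as in A8, the remaining assumptions are immediate.

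The vectors $\xi_i=\Lambda Z_i+\sigma_iu$ are i.i.d. and centered, and $E\,\sigma_iZ_i^1=1/\sqrt\pi$. Their covariance matrix $T$ acts as
$$\begin{pmatrix}2&\sqrt{2/\pi}\\ \sqrt{2/\pi}&b+1\end{pmatrix}$$
on the span of the first coordinate vector and $u$, and as multiplication by $b$ on the orthogonal complement. Its eigenvalues tend to $1$ and $2\pm\sqrt{2/\pi}$, all at distance more than $3/4$ from $2$.

We use the following standard estimate (Vershynin, 2012, Remark 5.40). If $m\ge p$ i.i.d. vectors in $\mathbb R^p$ have second moment matrix $T$, and their projections on unit vectors have sub-Gaussian norm at most $D$, then
$$\Big\|\frac1m\sum_i\xi_i\xi_i^T-T\Big\|\le C_D\sqrt{p/m}$$
with probability at least $1-2e^{-c_Dp}$, where $C_D,c_D>0$ depend only on $D$.

Here each projection is a centered Gaussian variable of variance at most $2$ plus a variable bounded by $1$, so $D$ is an absolute constant. By the Borel–Cantelli lemma and Weyl's inequality, almost surely the eigenvalues of $S_m$ are eventually bounded and at distance at least $3/4-2y-C_D\sqrt y$ from $\psi(2)$. This exceeds $1/2$ for small $y$. Relation (6), whose proof did not use Condition I, transfers the conclusion to $\mathcal B_m$. ∎
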